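# Opening Gaps in the Eigenvalue Distribution of Discrete Periodic Time-Frequency Limiting Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contiguous block of the $M\times M$ discrete Fourier transform (DFT) matrix has only $O(\log M)$ squared singular values in a given closed subinterval of $(0,1)$. We ask how many rows and columns must be added or deleted to clear such an interval, for blocks with side lengths between $\delta M$ and $(1-\delta)M$. Changing $k_1$ rows and $k_2$ columns leaves, to leading order, at least the Landau–Widom count with $\log M$ replaced by $\log(M/k_1k_2)$. Up to $o(\log M)$, this is optimal for intervals near $0$ or $1$. For blocks of size $M/p\times M/p$ with a fixed integer $p\ge3$, it is optimal for short intervals around every point of $(0,1)$. An interval near $0$ or $1$ can be emptied completely, and the least number of changes that does so has order $\sqrt M$. The construction also gives large submatrices with a well-determined, deficient numerical rank, even when $M$ is prime.

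## I. Introduction

The work of Landau, Pollak, and Slepian showed that timelimiting followed by bandlimiting behaves almost like a projection [1], [2]. Its eigenvalues fall from nearly one to nearly zero across a short transition band. Landau and Widom [3] found the profile of this band: its density is $1/(\pi^2\lambda(1-\lambda))$ times the logarithm of the time-bandwidth product.

For periodic discrete signals, the eigenvectors are the *periodic discrete prolate spheroidal sequences*, and the eigenvalues are the squared singular values of a contiguous block of the DFT matrix. The low numerical rank of these blocks is used in distributed DFT algorithms [4] and in Fourier extension [5]. Because of the transition band, that rank depends on the tolerance chosen.

Zhu, Karnik, Davenport, Romberg, and Wakin [6] proved that for a time interval of length $N$, only $O(\log N\log\frac1\epsilon)$ of these eigenvalues lie in $(\epsilon,1-\epsilon)$, provided $N/M$ is bounded away from one. Later work gave sharper constants in the nonperiodic setting [7] and studied the exponentially small end of the spectrum [8], [9]. The proof in [6] writes the operator as a projection, plus a matrix of logarithmic rank, plus a small error. Adding or deleting a row of the block is also a perturbation of rank one. This suggests that a logarithmic number of well-chosen changes might open a gap in the spectrum.

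The perturbation bounds that we know of do not exclude this. Interlacing allows each change to remove one eigenvalue from an interval. For multiband prolate matrices, Gomez, Huber, and Mayeli [10] recently compared the transition bands of two frequency sets. Their bounds either have an error proportional to the size of the change, or require the change to be locally thin.

In this paper, we show that the number of changes needed has order $\sqrt M$. When $k_1$ rows and $k_2$ columns are changed, the number of eigenvalues lost from an interval is governed by $\log(k_1k_2)$ rather than by $k_1+k_2$. Most of the work lies in the converse direction. We attach combs of rows and columns to the edges of the block and prove that they remove as many eigenvalues as this bound permits. For blocks with sides proportional to $M$, this holds near both ends of the spectrum, where we also obtain a true gap. For the blocks of size $M/p\times M/p$ studied in [4], [6], with $p\geq3$, the bound is attained to leading order near every level.

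## II. Main Results

### A. Time- and Band-limiting to Arbitrary Sets

We index vectors by $\mathbb Z_M$ and write $[N]=\{0,\dots,N-1\}$. For an index $x$, the symbol $|x|$ means its distance to $M\mathbb Z$. Put $\omega^x=e^{2\pi ix/M}$ and $e_t[x]=M^{-1/2}\omega^{xt}$, and let $\widehat f[t]=\langle f,e_t\rangle$.

For $S,\Omega\subset\mathbb Z_M$, the time-limiting operator $\mathcal T_S$ is multiplication by the indicator of $S$. The band-limiting operator $\mathcal B_\Omega$ is the orthogonal projection onto $\mathcal H_\Omega=\operatorname{span}\{e_t:t\in\Omega\}$. We write $\|f\|_S=\|\mathcal T_Sf\|$.

Let $\lambda^{(0)}\ge\lambda^{(1)}\ge\cdots$ be the eigenvalues of $\mathcal T_S\mathcal B_\Omega\mathcal T_S$. The nonzero ones are the nonzero squared singular values of the submatrix of the unitary DFT matrix with rows $S$ and columns $\Omega$. They do not change when either set is translated or the two sets are exchanged. Replacing $S$ by $S^c$ replaces each eigenvalue $\lambda\in(0,1)$ by $1-\lambda$, as one sees by compressing $\mathcal T_S$ to $\mathcal H_\Omega$.

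A *window* is an interval $W=[a,b]$ with $0<a<b<1$. We set
$$
n_W(S,\Omega)=\#\{\ell:\lambda^{(\ell)}\in W\},\qquad 
\mu(W)=\frac1{\pi^2}\int_W\frac{d\lambda}{\lambda(1-\lambda)} .
$$
For a function $\psi$ compactly supported in $(0,1)$, we similarly write $n_\psi(S,\Omega)=\sum_\ell\psi(\lambda^{(\ell)})$ and $\mu(\psi)=\int\psi\,d\mu$.

Throughout, $\delta\in(0,\frac12]$ is fixed and
$$
I=[N],\qquad J=[K],\qquad \delta M\le N,K\le(1-\delta)M. \tag{1}
$$
For real numbers $1\le k_1,k_2\le M$, a *$(k_1,k_2)$-modification* is a pair $(S,\Omega)$ with $\#(S\triangle I)\le k_1$ and $\#(\Omega\triangle J)\le k_2$. The changed indices may lie anywhere.

### B. Persistence of the Transition Band and Spectral Gaps

Our first result limits what any modification can do.

**Theorem 1** (Persistence). *For every window $W$ and every $\eta\in(0,1)$, there is $C=C(\delta,W,\eta)$ such that, under (1), every $(k_1,k_2)$-modification satisfies*
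$$
n_W(S,\Omega)\ge(1-\eta)\,\mu(W)\log\frac{M}{k_1k_2}-C .
$$

Thus no fixed window can be emptied while $k_1k_2=o(M)$. The next theorem shows that a gap does open once $k_1k_2$ is a large multiple of $M$.

**Theorem 2** (Opening a gap). *There are constants $\gamma\in(0,1)$ and $C$, depending only on $\delta$, with the following property. Assume (1), $M\ge C$, and $1\le k_1,k_2\le M$. Then there are a $(k_1,k_2)$-modification with $S\supset I$ and $\Omega\supset J$, and an integer $r$, such that*
$$
\lambda^{(r-1)}\ge\gamma,\qquad \sum_{\ell\ge r}\lambda^{(\ell)}\le C\log\Big(1+\frac{M}{k_1k_2}\Big).
$$
*The integer $r$ differs from $NK/M+\#(S\setminus I)+\#(\Omega\setminus J)$ by at most $C$.*

No arithmetic relation between $M$, $N$, and $K$ is required. Each added row or column contributes one large eigenvalue, and together they absorb the lower tail of the transition band.

We next identify windows for which the constant in Theorem 1 is exact. For integers $1\le q<p$, put
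$$
\alpha_q=\frac qp,\qquad \beta_q=\frac{\sin(\pi q/p)}{p\sin(\pi/p)},\qquad \epsilon_q=\max\Big(\alpha_q,\frac12-\beta_q\Big).
$$

**Theorem 3** (Sharp trade-off). *Assume (1), and fix a window $W$ satisfying one of the following conditions.*

1. *$W$ or $1-W$ lies in $(0,\gamma)$, with $\gamma$ as in Theorem 2.*
2. *$N=K=M/p$ for a fixed integer $p\ge2$, and $W$ or $1-W$ lies in $\big(\frac{\alpha_q-\beta_q}2,\frac{\alpha_q+\beta_q}2\big)$ for some $1\le q<p$.*
3. *$N=K=M/p$ for a fixed integer $p\ge3$, and $W$ lies in $(\epsilon_q,1-\epsilon_q)$ for some $1\le q<p/2$.*

*Then, as $M\to\infty$, the minimum over all $(k_1,k_2)$-modifications satisfies*
$$
\min n_W(S,\Omega)=\mu(W)\max\Big(\log\frac M{k_1k_2},\,0\Big)+o(\log M),
$$
*uniformly in $1\le k_1,k_2\le M$ and in the allowed $N,K$.*

Since $\beta_q\ge1/p$, the intervals in case 2 cover $(0,\frac12)$. For $p\ge3$, the theorem therefore applies in a neighborhood of every point of $(0,1)$. Taking $q=\lfloor p/3\rfloor$ gives $\frac15\le\alpha_q\le\frac13$ and $\beta_q\ge\sin(\pi/5)/\pi>\frac16$, so case 3 covers the whole transition band $[\epsilon,1-\epsilon]$ whenever $\frac13<\epsilon<\frac12$. For example, an optimal choice of $M^{1/4}$ rows and $M^{1/4}$ columns removes asymptotically half of that band.

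We do not determine the widest windows for which Theorem 3 holds. Very wide windows cannot be emptied when $k_1,k_2\le\delta M/2$. Indeed, choosing $x\in S$ with $x+1\notin S$ gives
$$
\max_\ell\sqrt{\lambda^{(\ell)}(1-\lambda^{(\ell)})}=\|\mathcal T_S\mathcal B_\Omega\mathcal T_{S^c}\|\ge|\mathcal B_\Omega[x,x+1]|\ge\frac{\sin\pi\delta}{\pi}-\frac\delta2\ge\frac\delta8 .
$$

In terms of submatrices of the DFT matrix, we obtain the following.

**Corollary 1.** *(a) Assume (1) and fix $0<\epsilon<\gamma$. Consider the least total number of rows and columns that must be added to or deleted from the block $I\times J$ so that no singular value lies in $(\sqrt\epsilon,\sqrt\gamma)$. For large $M$, this number is between $c\sqrt M$ and $C\sqrt{M/\epsilon}$, where $c=c(\delta,\epsilon)>0$ and $C=C(\delta)$. The same holds for the interval $(\sqrt{1-\gamma},\sqrt{1-\epsilon})$.*

*(b) There are absolute constants $c,C>0$ such that every unitary DFT matrix of order $M\ge C$ has a submatrix, with at least $\lfloor M/2\rfloor$ rows and at least $\lfloor M/2\rfloor$ columns, whose singular values satisfy*
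$$
\sigma^{(r-1)}\ge c,\qquad \sum_{\ell\ge r}\big(\sigma^{(\ell)}\big)^2\le \frac CM
$$
*for some $r$ between $0.2M$ and $0.3M$.*

For prime $M$, every submatrix has full rank by Chebotarev's theorem [11]. Part (b) shows that a submatrix can nevertheless lie within $O(M^{-1/2})$ of a matrix that has much smaller rank and is well conditioned on its row space.

## III. Proof of the Main Results

Constants $C$ may change from line to line. They may depend on $\delta$ and on any fixed window, test function, or integer $p$, but not on $M,N,K,k_1,k_2$.

### A. Supporting Results on Sampling

We need a set of integers that can replace the Nyquist grid $\frac MK\mathbb Z$ when $K$ does not divide $M$. Stable sampling sets of integers at the critical density are known to exist; see [12], [13]. Our proof follows the classical method of sine-type generating functions [14]. We round with error feedback in order to obtain the additional property (c).

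**Lemma 1.** *There is a set $\Lambda\subset\mathbb Z_M$ of size $K$ for which the polynomial $R(z)=\prod_{y\in\Lambda}(1-z\omega^{-y})=\sum_n\rho_nz^n$ has the following properties.*

*(a) Any $n\le M$ consecutive residues contain $nK/M+O(1)$ points of $\Lambda$.*

*(b) We have $|R(\omega^x)|\le C$ for all $x$, $|R(\omega^x)|\ge1/C$ for $x\in\Lambda^c$, and $|R'(\omega^y)|\ge M/C$ for $y\in\Lambda$.*

*(c) For $1\le m\le M$, the lower triangular matrix $G_m=(\rho_{s-t})_{s,t\in[m]}$ satisfies $\|G_m-\mathrm{Id}\|\le Cm/M$.*

*(d) We have $\|f\|\le C\|f\|_\Lambda$ for $f\in\mathcal H_J$. For $y\in\Lambda$, the Lagrange vector*
$$
b_y[x]=\frac{R(\omega^x)}{R'(\omega^y)(\omega^x-\omega^y)},\qquad b_y[y]=1,
$$
*belongs to $\mathcal H_J$ and satisfies $|b_y[x]|\le C/(1+|x-y|)$.*

*Proof.* Suppose first that $K\le M/2$. For $1\le m\le K$, put $y_m=mM/K$ and
$$
x_m=\lfloor y_1+\dots+y_m\rfloor-\lfloor y_1+\dots+y_{m-1}\rfloor .
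$$
The errors $\theta_m=x_m-y_m$ and their partial sums all have modulus less than one. Since the $y_m$ have spacing at least two, the $x_m$ are distinct modulo $M$. They form a set $\Lambda$ satisfying (a).

We claim that every smooth $M$-periodic function $\phi$ satisfies
$$
\Big|\sum_{y\in\Lambda}\phi(y)-\frac{\#\Lambda}M\int_0^M\phi\Big|\le C\int_0^M|\phi''|. \tag{2}
$$
With the points $y_m$ in place of $\Lambda$, this is the error bound for the trapezoidal rule. Moreover,
$$
\phi(x_m)-\phi(y_m)=\theta_m\phi'(y_m)+O\Big(\int_{y_m-1}^{y_m+1}|\phi''|\Big).
$$
Summation by parts bounds $|\sum_m\theta_m\phi'(y_m)|$ by $\max|\phi'|+\int_0^M|\phi''|\le2\int_0^M|\phi''|$. This proves (2).

The set $\mathbb Z_M$ also satisfies (2), and hence so does $\Lambda^c$. For $K>M/2$, we take the complement of the set constructed for $M-K$. In both cases, (a) holds and (2) holds for $\Lambda$ and $\Lambda^c$.

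Apply (2) to $\phi(y)=\log(1-z\omega^{-y})$ with $|z|<1$. Here $\int_0^M\phi=0$ and $\int_0^M|\phi''|=4\pi^2|z|/(M(1-|z|^2))$. Consequently,
$$
|R(z)-1|\le Cm/M\qquad\text{for }|z|=e^{-1/m},\quad 1\le m\le M. \tag{3}
$$
Conjugation by $\operatorname{diag}(e^{-s/m})$, which has condition number at most $e$, turns $G_m-\mathrm{Id}$ into the Toeplitz matrix with symbol $R(e^{-1/m}z)-1$. This proves (c).

Taking $m=M$ in (3) and applying the maximum principle to $z^{-K}R(z)$ on $|z|\ge e^{-1/M}$ gives $|R|\le C$ on the unit circle. The same holds for the polynomial $\widetilde R$ associated with $\Lambda^c$. Bernstein's inequality then gives $|\widetilde R'|\le CM$ there. Differentiating $R\widetilde R=1-z^M$ at its zeros proves the two lower bounds in (b).

The bound on $b_y$ follows from (b). Finally, each $f\in\mathcal H_J$ equals $\sum_{y\in\Lambda}f[y]b_y$. By (b), the matrix $(b_y[x])_{x\notin\Lambda,\,y\in\Lambda}$ is, up to bounded diagonal factors, a submatrix of the circulant with zero diagonal and off-diagonal entries $1/(M(1-\omega^{x-y}))$. The eigenvalues of this circulant are $(\frac{M-1}2-n)/M$ for $n\in[M]$, so its norm is at most $\frac12$. This proves (d). ∎

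The next lemma converts sampling and approximate interpolation into eigenvalue bounds. We write $\mathbf 1_y$ for the standard basis vector at $y$.

**Lemma 2.** *Let $S$ and $Z$ be disjoint, and let $r=\#\Omega-\#Z\ge0$. Suppose that $\|f\|^2_{S\cup Z}\ge\gamma\|f\|^2$ on $\mathcal H_\Omega$, where $\gamma>0$. Then $\mathcal T_S\mathcal B_\Omega\mathcal T_S$ has at least $r$ eigenvalues in $[\gamma,1]$. For any vectors $f_y\in\mathcal H_\Omega$, $y\in Z$,*
$$
\sum_{\ell\ge r}\lambda^{(\ell)}\le\sum_{y\in Z}\|f_y-\mathbf 1_y\|_{S\cup Z}^2 .
$$

*Proof.* The vectors in $\mathcal H_\Omega$ that vanish on $Z$ form a space of dimension at least $r$, on which $\|f\|_S^2\ge\gamma\|f\|^2$. The minimax principle gives the first claim.

The space $\mathcal V=\mathcal T_{S\cup Z}\mathcal H_\Omega$ has dimension $\#\Omega$. Choose a subspace of $\mathcal V$ of dimension $\#Z$ that contains the projections onto $\mathcal V$ of all $\mathbf 1_y$, $y\in Z$. Let $\Pi_1$ project onto this subspace, and let $\Pi_0$ project onto its orthogonal complement in $\mathcal V$. Then
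$$
\|\mathcal T_S\Pi_1\|_F^2=\#Z-\sum_{y\in Z}\|\Pi_1\mathbf 1_y\|^2=\sum_{y\in Z}\operatorname{dist}(\mathbf 1_y,\mathcal V)^2 .
$$
Now $\mathcal T_S\mathcal B_\Omega=\mathcal T_S(\Pi_0+\Pi_1)\mathcal T_{S\cup Z}\mathcal B_\Omega$, and $\Pi_0$ has rank $r$. The Eckart–Young theorem completes the proof. ∎

### B. Proof of Theorem 1

Let $d(x)$ be the distance from $x$ to $I$ if $x\notin I$, and the distance to $I^c$ if $x\in I$. Theorem 1 is trivial when $k_1k_2>M$. Otherwise it is the case $L_1=k_1$, $L_2=M/k_2$ of the following lemma.

**Lemma 3.** *Let $1\le L_1\le L_2\le M$. Suppose that at most $L_1$ points of $S\triangle I$ have $d(x)<L_2$, and that $\#(\Omega\triangle J)\le M/L_2$. Then*
$$
n_W(S,\Omega)\ge(1-\eta)\mu(W)\log(L_2/L_1)-C(\delta,W,\eta).
$$

*Proof.* The idea is that a vector spread over $L$ samples and $M/L$ frequencies is barely affected by the changes when $L_1\ll L\ll L_2$. We compare with the half-line operator that underlies the Landau–Widom formula [3].

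On $L^2(\mathbb R)$, let $\chi$ be multiplication by the indicator of $(0,\infty)$, and let $\Pi$ project onto positive frequencies. The classical Mellin diagonalization states that the unitary map $\phi\mapsto e^{s/2}\phi(e^s)$ turns $\chi\Pi\chi$, acting on $L^2(0,\infty)$, into the Fourier multiplier that multiplies $e^{i\tau s}$ by $(1+e^{-2\pi\tau})^{-1}$.

Choose a continuous $\psi$ with $0\le\psi\le1_W$ and $\mu(\psi)>(1-\eta)\mu(W)$. The compression of $\psi(\chi\Pi\chi)$ to $L^2(1,e)$ has trace
$$
\frac1{2\pi}\int_{\mathbb R}\psi\Big(\frac1{1+e^{-2\pi\tau}}\Big)d\tau=\frac{\mu(\psi)}4 .
$$
Hence there are orthonormal functions $\phi_1,\dots,\phi_n\in C_c^\infty(1,e)$ with
$$
\sum_m\langle\psi(\chi\Pi\chi)\phi_m,\phi_m\rangle>\tfrac14(1-\eta)\mu(W). \tag{4}
$$

Consider any sequence of data satisfying the hypotheses, together with scales $L$ such that $L/L_1\to\infty$ and $L/L_2\to0$. Embed $\mathbb C^M$ isometrically in $L^2(\mathbb R)$ by sending $\mathbf 1_x$ to $\sqrt L\,1_{[x/L,(x+1)/L)}$ for $-M/2\le x<M/2$. We claim that
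$$
f\to\phi\quad\Longrightarrow\quad \mathcal T_Sf\to\chi\phi\ \text{ and }\ \mathcal B_\Omega f\to\Pi\phi. \tag{5}
$$
All these operators are contractions. It therefore suffices to treat one approximating sequence for each $\phi$ whose Fourier transform $\widehat\phi$ lies in $C_c^\infty(\mathbb R\setminus\{0\})$. Take
$$
f[x]=L^{-1/2}\sum_{m\in\mathbb Z}\phi\Big(\frac{x+mM}L\Big)=\sqrt{\frac LM}\sum_{t\in\mathbb Z}\widehat\phi\Big(\frac{Lt}M\Big)e_t[x],
$$
where the equality is Poisson summation. Then $f\to\phi$ and $\mathcal T_If\to\chi\phi$. Eventually only $-\delta M<t<\delta M$ contribute, so $\mathcal B_Jf$ is the vector built in the same way from $\Pi\phi$. Finally,
$$
\|(\mathcal B_\Omega-\mathcal B_J)f\|^2=O(L/L_2),\qquad
\|(\mathcal T_S-\mathcal T_I)f\|^2\le O(L_1/L)+\sum_{|x|\ge L_2-1}|f[x]|^2 ,
$$
and both tend to zero. This proves (5).

Put $f_m[x]=L^{-1/2}\phi_m(x/L)$. By (5) and polynomial approximation of $\psi$,
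$$
\langle\psi(\mathcal T_S\mathcal B_\Omega\mathcal T_S)f_m,f_m\rangle\to\langle\psi(\chi\Pi\chi)\phi_m,\phi_m\rangle .
$$
The antiunitary maps $U_1f[x]=\omega^{(K-1)x}\overline{f[x]}$ and $U_2f[x]=\overline{f[N-1-x]}$ replace $(S,\Omega)$ by $(S,K-1-\Omega)$ and $(N-1-S,\Omega)$, respectively. These pairs satisfy the same hypotheses. Thus the same limit holds for $U_1f_m$, $U_2f_m$, and $U_2U_1f_m$.

These $4n$ vectors are supported in $\Sigma_L=(L,eL)\cup(N-1-eL,N-1-L)$. Their Gram matrix tends to the identity, since the two parts of $\Sigma_L$ are disjoint and summation by parts gives $\langle f_m,U_1f_{m'}\rangle=O(1/L)$. By (4), the diagonal entries of the positive semidefinite matrix $\psi(\mathcal T_S\mathcal B_\Omega\mathcal T_S)$ over $\Sigma_L$ eventually sum to at least $(1-\eta)\mu(W)$.

Since the sequence was arbitrary, there is a constant $C_0$ such that this holds whenever $C_0L_1\le L\le L_2/C_0$. For large $C_0$, the scales $L=C_0L_1e^m$ in this range give at least $\log(L_2/L_1)-2\log C_0$ disjoint sets $\Sigma_L$. Summing over them and using $n_W\ge n_\psi$ proves the lemma. ∎

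### C. Proof of Theorem 2

**Construction.** Take $\Lambda$, $R$, and $b_y$ from Lemma 1. Applying the lemma with $N$ in place of $K$ gives a set $\Gamma$ and Lagrange vectors $b'_\nu$, $\nu\in\Gamma$. The square submatrix with rows $\Gamma$ and columns $I$ has a bounded inverse. So does its transpose, and therefore
$$
\|g\|\le C\|g\|_I\qquad(g\in\mathcal H_\Gamma). \tag{6}
$$

Let $c_0\le\delta/4$ be a small constant to be fixed below, and assume $M\ge1/c_0$. Put $v=\lceil c_0k_1\rceil$ and $w=\lceil c_0k_2\rceil$. Let $\Gamma_0$ consist of the integers $-w<t<w$ whose residues lie in $\Gamma$. Define
$$
\begin{aligned}
S&=I\cup\{y\in\Lambda\setminus I:d(y)<v\},\qquad Z=\Lambda\setminus S,\\
\Omega&=J\cup\{t\in\Gamma_0:t<0\}\cup\{K+t:t\in\Gamma_0,\ t\ge0\}.
\end{aligned}
$$
Thus $\Omega$ is obtained by cutting $\Gamma_0$ at the origin and inserting $J$. At most $2(v-1)\le k_1$ rows and $2w-1\le k_2$ columns are added. No wraparound occurs in $\Omega$, because $w\le2c_0M$ and hence $K+2w\le M$. The number
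$$
r=\#\Omega-\#Z=\#(\Lambda\cap I)+\#(S\setminus I)+\#(\Omega\setminus J)
$$
has the stated size by Lemma 1(a). We will verify the hypotheses of Lemma 2.

**Division by $R$.** For $h\in\mathcal H_{\Gamma_0}$, write $Rh$ for the vector with entries $R(\omega^x)h[x]$. Define
$$
\Theta h=\sum_{-w<t<0}\widehat h[t]e_t+\rho_K\sum_{0\le t<w}\widehat h[t]e_{K+t},\qquad Dh=\Theta h-\mathcal B_{J^c}(Rh).
$$
Since $|\rho_K|=1$, the map $\Theta$ is an isometry onto $\mathcal H_{\Omega\setminus J}$. Also $Rh+Dh=\mathcal B_J(Rh)+\Theta h$. It follows that $\mathcal H_\Omega$ consists exactly of the vectors
$$
f=f_0+Rh+Dh,\qquad f_0\in\mathcal H_J,\quad h\in\mathcal H_{\Gamma_0}. \tag{7}
$$

Suppose that $\widehat h$ is supported in $|t|<m$, where $1\le m\le w$. The coefficients of $Rh$ at $-m,\dots,-1$ are obtained by applying $G_m$ to those of $h$. The zeros of $R$ lie on the unit circle, so $\rho_{K-n}=\rho_K\overline{\rho_n}$. Hence the coefficients of $Rh$ at $K,\dots,K+m-1$ are obtained by applying $\rho_KG_m^*$ to $\widehat h[0],\dots,\widehat h[m-1]$. There are no other coefficients outside $J$, and Lemma 1(c) gives
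$$
\|Dh\|\le C\frac mM\|h\|. \tag{8}
$$

**Sampling on $S\cup Z=I\cup\Lambda$.** Write $f\in\mathcal H_\Omega$ as in (7), and put $\kappa=\|f\|_{I\cup\Lambda}+(w/M)\|h\|$. Since $Rh$ vanishes on $\Lambda$, Lemma 1(d) and (8) give $\|f_0\|\le C\kappa$. Restricting (7) to $I$ then gives $\|Rh\|_I\le C\kappa$. By Lemma 1(b), $\|h\|_{I\setminus\Lambda}\le C\kappa$.

For large $M$, every point of $I$ lies within distance $C$ of $I\setminus\Lambda$, by Lemma 1(a). Also $\|h[\cdot+1]-h\|\le2\pi(w/M)\|h\|$. Hence $\|h\|_I\le C\kappa$, and (6) yields $\|h\|\le C\kappa$.

None of these constants depends on $c_0$. We now fix $c_0$ small enough to absorb the term $(w/M)\|h\|$. Then $\|h\|$ and $\|f_0\|$ are at most $C\|f\|_{I\cup\Lambda}$, so
$$
\|f\|^2_{I\cup\Lambda}\ge\gamma\|f\|^2\qquad(f\in\mathcal H_\Omega) \tag{9}
$$
for some $\gamma=\gamma(\delta)\in(0,1)$.

**Approximate interpolation.** Fix $y\in Z$, and put $d=d(y)$ and $\zeta_x=\omega^x-\omega^y$. For $x\in I$ we have $|\zeta_x|\ge4d/M$. Thus $b_y=R\Phi$ on $I$, where
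$$
\Phi[x]=\frac{\overline{\zeta_x}}{R'(\omega^y)\max(|\zeta_x|,4d/M)^2}.
$$
This vector satisfies
$$
|\Phi[x]|\le \frac C{d+|x-y|},\qquad |\Phi[x+1]-\Phi[x]|\le \frac C{(d+|x-y|)^2}.
$$
Consequently,
$$
\|\Phi\|^2\le\frac Cd,\qquad\sum_t|t|^2|\widehat\Phi[t]|^2\le\frac{CM^2}{d^3},\qquad\sum_t|\widehat\Phi[t]|\le\frac{C\sqrt M}d. \tag{10}
$$
The last bound follows from the first two by Cauchy–Schwarz, after splitting the sum at $|t|=M/d$.

By (6), every vector $f$ agrees on $I$ with a unique vector $\mathcal Ef\in\mathcal H_\Gamma$, and $\|\mathcal E\|\le C$. Lagrange interpolation of $t\mapsto\omega^{xt}$, for $x\in I$, shows that $\mathcal Ee_t=\sum_{\nu\in\Gamma}b'_\nu[t]e_\nu$. Put $g=\mathcal E\Phi$, and let $g_m$ be the part of $g$ with frequencies $|\nu|\ge m$. We claim that
$$
\|g\|\le \frac C{\sqrt d},\qquad \|g_m\|\le\frac Cd\sqrt{\frac Mm}\quad(m\ge1). \tag{11}
$$
The first bound follows from (10), and it implies the second when $md\le M$.

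Suppose that $md>M$. The frequencies $|t|>m/2$ of $\Phi$ contribute at most $C(M/m)d^{-3/2}\le(C/d)\sqrt{M/m}$ to $\|g_m\|$. For $|t|\le m/2$, Lemma 1(d) gives $\sum_{|\nu|\ge m}|b'_\nu[t]|^2\le C/m$. These frequencies therefore contribute at most $Cm^{-1/2}\sum_t|\widehat\Phi[t]|$. Together with (10), this proves (11).

Now set $h=g-g_w\in\mathcal H_{\Gamma_0}$ and $f_y=b_y-Rh-Dh$. By (7), $f_y\in\mathcal H_\Omega$. On $I$ we have $b_y=Rg$, while on $\Lambda$ we have $b_y=\mathbf 1_y$ and $R=0$. Hence
$$
f_y-\mathbf 1_y=Rg_w-Dh\qquad\text{on }I\cup\Lambda .
$$
Split $h$ into its zero frequency and the dyadic pieces $m\le|t|<2m$. Then (8) and (11) give
$$
\|Dh\|\le\frac CM\|g\|+C\sum_{m=2^n<w}\frac mM\|g_m\|\le\frac Cd .
$$
It follows that
$$
\|f_y-\mathbf 1_y\|^2_{I\cup\Lambda}\le C\min\Big(\frac1d,\frac M{wd^2}\Big).
$$
Only values $d\ge v$ occur in $Z$, each at most twice. Summing over $y\in Z$ gives at most
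$$
C\log\Big(1+\frac M{vw}\Big)\le C\log\Big(1+\frac M{k_1k_2}\Big).
$$
The theorem now follows from (9) and Lemma 2. ∎

### D. Proof of Theorem 3

The lower bound is Theorem 1. For the upper bound, we show that a comb clears the window at the scales it occupies, and that changes at separated scales act additively on the count.

We first record the count for the unmodified block. For $d\le\delta M/2$, there are $2d$ pairs $x\in I$, $y\notin I$ at distance $d$. Therefore
$$
\sum_\ell\lambda^{(\ell)}(1-\lambda^{(\ell)})=\sum_{x\in I,\,y\notin I}\frac{\sin^2(\pi K(x-y)/M)}{M^2\sin^2(\pi(x-y)/M)}=\frac{\log M}{\pi^2}+O(1). \tag{12}
$$
Place a mass $\lambda(1-\lambda)/\log M$ at each eigenvalue $\lambda$. By Theorem 1, every weak limit of these measures dominates $\pi^{-2}d\lambda$. By (12), it has the same total mass, so the two are equal. This recovers the Landau–Widom law in the form
$$
n_\psi(I,J)=\mu(\psi)\log M+o(\log M),\qquad\psi\in C_c^\infty(0,1). \tag{13}
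$$

The next proof splits the Nyquist samples into two groups, as in Landau's argument for locating the eigenvalue $\frac12$ [15].

**Lemma 4.** *Under any of the three conditions of Theorem 3, there is a set $S^*$ with the following property. For $1\le u\le v$, let $S_{u,v}$ agree with $I$ on $\Sigma=\{x:u\le d(x)<v\}$ and with $S^*$ elsewhere. Then*
$$
n_W(S_{u,v},J)\le C\log(2v/u).
$$

*Proof.* We will not use the relation $N=K$. The cases involving $1-W$ therefore follow by working with $I^c$ and taking complements. Write $S=S_{u,v}$.

*Case 1.* Take $S^*=I\cup\Lambda$. Apply Lemma 2 with $\Omega=J$, $Z=(\Lambda\cap\Sigma)\setminus I$, and $f_y=b_y$. The sampling inequality is contained in (9), and $\|b_y-\mathbf 1_y\|^2_{I\cup\Lambda}\le C/d(y)$. Summing over $y\in Z$ gives the claim.

*Preparation for cases 2 and 3.* Fix $\theta\in\frac12\mathbb Z$ with $0\le\theta<p$. The vectors
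$$
s_y[x]=\frac1{\sqrt{KM}}\sum_{t\in J}\omega^{(x-y)t},\qquad y\in\theta+p\mathbb Z\pmod M,
$$
form an orthonormal basis of $\mathcal H_J$, and $|s_y[x]|\le C/(1+|x-y|)$. If $A$ is a union of residue classes modulo $p$, then
$$
\|f\|_A^2=\frac{\#A}{M}\|f\|^2\qquad(f\in\mathcal H_J). \tag{14}
$$
For such $A$, put $\sigma(A)=\frac1p\sum_{n\in A\cap[p]}\sin^2(\pi(n-\theta)/p)$.

Let $U\subset\mathbb Z_M$ be a union of at most two arcs, and let $\mathcal V_U=\operatorname{span}\{s_y:\lfloor y\rfloor\in U\}$. We claim that there is an operator $0\le H_U\le \mathrm{Id}$ on $\mathcal V_U$, independent of $A$, such that the compression of $\mathcal T_{A\setminus U}$ to $\mathcal V_U$ equals
$$
\sigma(A)H_U+E,\qquad\|E\|_F\le C. \tag{15}
$$

To see this, consider the matrix with entries $2/(K(1-\omega^{x'-y}))$, where $x'\in\theta+\frac p2+p\mathbb Z$ and $y\in\theta+p\mathbb Z$. It is unitary, being the transition matrix between two bases of the above form. Let $G$ be its submatrix with $\lfloor x'\rfloor\notin U$ and $\lfloor y\rfloor\in U$, and put $H_U=G^*G$. For $x\equiv n\pmod p$ with $n\in[p]$ and $x\ne y$,
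$$
s_y[x]=\frac{1-e^{2\pi i(n-\theta)/p}}{2\sqrt p}\cdot\frac2{K(1-\omega^{x-y})}.
$$
The first factor has squared modulus $\frac1p\sin^2(\pi(n-\theta)/p)$. Replacing $x$ by $x'=x-n+\theta+p/2$ changes the second factor by $O((1+|x-y|)^{-2})$. These errors have bounded square sum over $x\notin U$, $\lfloor y\rfloor\in U$. The replacement also moves only $O(1)$ rows, each of bounded norm, across the boundary of $U$. Forming Gram matrices and summing over $n$ proves (15).

From now on, let $A=\{x:x\bmod p\in[q]\}$. Call a Hermitian error *negligible* if its squared Frobenius norm is at most $C\log(2v/u)$.

*Case 2.* Take $S^*=I\cup A$, $U=\Sigma\setminus I$, and $\theta=(q-1)/2$. Then $\sigma(A)=(\alpha_q-\beta_q)/2$, and
$$
\mathcal T_A-\mathcal T_{A\cap U}\le\mathcal T_S\le\mathcal T_{A\setminus U}+\mathcal T_I .
$$
The compression of $\mathcal T_I$ to $\mathcal V_U$ is a positive contraction with trace at most $C\sum_{u\le d<v}1/d$, so it is negligible. Apply (14), and apply (15) to $U$ and $U^c$. Up to negligible errors, the compression of $\mathcal T_S$ is at most $(\alpha_q-\beta_q)/2$ on $\mathcal V_U$ and at least $(\alpha_q+\beta_q)/2$ on $\mathcal V_{U^c}$.

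*Case 3.* Take $S^*=I\triangle A$ and $\theta=(p+q-1)/2$. Then $\sigma(A^c)-\sigma(A)=\frac12-\alpha_q-\beta_q$, and
$$
\mathcal T_S\le\mathcal T_A+\mathcal T_{A^c\cap I}-\mathcal T_{A\cap I}+\mathcal T_{\Sigma\cap I}.
$$
On $\mathcal V_{I^c}$, the last term is negligible by the same trace estimate. Up to negligible errors, the compression of $\mathcal T_S$ to $\mathcal V_{I^c}$ is therefore at most
$$
\alpha_q+\big(\tfrac12-\alpha_q-\beta_q\big)H_{I^c}\le\epsilon_q .
$$
Exchanging $I$ and $I^c$ gives the same bound for $\mathcal T_{S^c}$ on $\mathcal V_I$.

In both cases, $\mathcal H_J$ is the sum of two orthogonal subspaces. Up to negligible errors, the compression of $\mathcal T_S$ lies a fixed distance below $W$ on one and a fixed distance above $W$ on the other. A negligible error has at most $C\log(2v/u)$ eigenvalues whose modulus exceeds a fixed positive number. The minimax principle now proves the lemma. ∎

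**Lemma 5.** *Fix $\eta>0$ and $\psi\in C_c^\infty(0,1)$. The following hold uniformly in the sets involved.*

*(a) If $\#(S\triangle I)\cdot\#(\Omega\triangle J)\le16M^{1-\eta}$, then*
$$
n_\psi(S,\Omega)+n_\psi(I,J)=n_\psi(S,J)+n_\psi(I,\Omega)+o(\log M).
$$

*(b) Let $u\ge1$. Suppose that $S'$ differs from $I$ only where $d(x)<u$, that $S''$ differs from $I$ only where $d(x)\ge uM^\eta$, and that $S$ carries both sets of changes. Then*
$$
n_\psi(S,J)+n_\psi(I,J)=n_\psi(S',J)+n_\psi(S'',J)+o(\log M).
$$

*Proof.* The eigenvalues of $\mathcal T_S+\mathcal B_\Omega$ in $(1,2)$ are the numbers $1+\sqrt{\lambda^{(\ell)}}$ with $0<\lambda^{(\ell)}<1$. Hence $n_\psi(S,\Omega)=\operatorname{tr}g(\mathcal T_S+\mathcal B_\Omega)$ for a fixed $g\in C_c^\infty(1,2)$.

In (a), put $X=\mathcal T_S-\mathcal T_I$ and $Y=\mathcal B_\Omega-\mathcal B_J$. In (b), put $X=\mathcal T_{S'}-\mathcal T_I$ and $Y=\mathcal T_{S''}-\mathcal T_I$. These are Hermitian matrices with $X^3=X$ and $Y^3=Y$. Let $H_{ab}=\mathcal T_I+\mathcal B_J+aX+bY$. We must show that
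$$
\Delta(g):=\operatorname{tr}\big[g(H_{11})-g(H_{10})-g(H_{01})+g(H_{00})\big]=o(\log M).
$$

Let $V$ be a product of $n\ge0$ factors, each equal to $\mathcal T_I$ or $\mathcal B_J$. Induction gives $|V[x,y]|\le(C\log M)^n/(1+|x-y|)$. In particular, the entries of $Ve_t$ are at most $(C\log M)^{n+1}M^{-1/2}$ in modulus. In (b), the sum of $(1+|x-y|)^{-2}$ over the two sets of changes is $O(M^{-\eta})$. So in both cases, for large $M$,
$$
\|XVY\|_F\le(C\log M)^{n+1}M^{-\eta/2}. \tag{16}
$$

By (12), the commutator $[\mathcal T_I,\mathcal B_J]$ has Frobenius norm $O(\sqrt{\log M})$. At most $n^2$ transpositions of adjacent factors move all copies of $\mathcal T_I$ in $V$ to the left, after which the product collapses to at most two factors. Using (16) for this short product, we obtain
$$
\|XVY\|_F\le C(1+n^2)\sqrt{\log M}. \tag{17}
$$

Define $\Xi(\tau)=\sup_{|s|\le|\tau|}\|Xe^{isH_{00}}Y\|_F$. Expand the exponential in its power series. By (16), (17), and dominated convergence, $\Xi(\tau)=o(\sqrt{\log M})$ for each fixed $\tau$. We also have
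$$
\|e^{isH_{00}}-e^{is\mathcal T_I}e^{is\mathcal B_J}\|_F\le\tfrac12s^2\|[\mathcal T_I,\mathcal B_J]\|_F .
$$
The product $e^{is\mathcal T_I}e^{is\mathcal B_J}$ is a combination of $\mathrm{Id}$, $\mathcal T_I$, $\mathcal B_J$, and $\mathcal T_I\mathcal B_J$ with bounded coefficients. Thus $\Xi(\tau)\le C(1+\tau^2)\sqrt{\log M}$ for all real $\tau$.

For $0\le a,b\le1$, Duhamel's formula gives
$$
\begin{aligned}
e^{isH_{ab}}&=e^{isH_{0b}}+ia\int_0^se^{i(s-t)H_{ab}}Xe^{itH_{0b}}\,dt,\\
e^{isH_{0b}}&=e^{isH_{00}}+ib\int_0^se^{itH_{00}}Ye^{i(s-t)H_{0b}}\,dt .
\end{aligned}
$$
Hence $\|Xe^{isH_{ab}}Y\|_F\le(1+|s|)^2\,\Xi(s)$. Next,
$$
\partial_a\partial_b\operatorname{tr}e^{i\tau H_{ab}}=-\tau\int_0^\tau\operatorname{tr}\big(Xe^{isH_{ab}}Ye^{i(\tau-s)H_{ab}}\big)\,ds .
$$
Use $X=X^3$, $Y=Y^3$, and Cauchy–Schwarz, and then integrate in $a$ and $b$. This gives
$$
|\Delta(e^{i\tau\,\cdot})|\le(1+|\tau|)^6\,\Xi(\tau)^2 .
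$$
Since $\widehat g$ decays faster than any power, Fourier inversion and dominated convergence yield $\Delta(g)=o(\log M)$. ∎

We now finish the proof of Theorem 3. Choose a smooth $\psi$ with $1_W\le\psi\le1_{W'}$, where $W'$ is a slightly larger window satisfying the same condition. Take $S^*$ from Lemma 4 for $W'$. Let $S_u$ agree with $S^*$ where $d(x)<u$ and with $I$ elsewhere. Let $S^v$ agree with $S^*$ where $d(x)\ge v$ and with $I$ elsewhere.

Fix $\eta\in(0,1)$. For an integer $1\le u\le M^{1-\eta}$, put $v=uM^\eta$. Lemma 5(b) gives
$$
n_\psi(S_u,J)=n_\psi(S_{u,v},J)+n_\psi(I,J)-n_\psi(S^v,J)+o(\log M).
$$
Apply Lemma 3 with $L_1=1$ and $L_2=v$, and approximate $\psi$ from below by step functions. This gives $n_\psi(S^v,J)\ge\mu(\psi)\log v-o(\log M)$. With Lemma 4 and (13), we conclude that
$$
n_\psi(S_u,J)\le\mu(\psi)\log\frac Mu+C\eta\log M+o(\log M), \tag{18}
$$
where $C$ does not depend on $\eta$.

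Exchanging rows and columns gives sets $\Omega_w$ for which $n_\psi(I,\Omega_w)$ satisfies (18) with $w$ in place of $u$. The pair $(S_u,\Omega_w)$ changes at most $4(u-1)$ rows and $4(w-1)$ columns. If $uw\le M^{1-\eta}$, then Lemma 5(a) and (13) give
$$
n_W(S_u,\Omega_w)\le n_\psi(S_u,\Omega_w)\le\mu(\psi)\log\frac M{uw}+2C\eta\log M+o(\log M).
$$

Start with $u=\lceil k_1/4\rceil$ and $w=\lceil k_2/4\rceil$. If necessary, decrease them one unit at a time, keeping both positive, until $uw\le M^{1-\eta}$. The result is a $(k_1,k_2)$-modification with $uw\ge\frac1{16}\min(k_1k_2,M^{1-\eta})$. Therefore
$$
\log\frac M{uw}\le\max\Big(\log\frac M{k_1k_2},0\Big)+\eta\log M+\log16 .
$$
Letting $\eta\to0$ and then $\mu(\psi)\to\mu(W)$ completes the proof. ∎

### E. Proof of Corollary 1

Making at most $k\ge1$ changes in total produces a $(k,k)$-modification. If it leaves a fixed window empty, then $M/k^2$ is bounded by Theorem 1. This proves the lower bounds in (a).

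For the upper bound, apply Theorem 2 with $k_1=k_2=\sqrt{CM/\epsilon}$, where $C$ is the constant of that theorem. These numbers are at most $M$ for large $M$. Every eigenvalue is then at least $\gamma$ or at most $CM/(k_1k_2)=\epsilon$. Applying this to the block $I^c\times J$ and complementing the row set gives the gap near one.

For (b), apply Theorem 2 with $\delta=\frac13$, $N=K=\lfloor M/2\rfloor$, and $k_1=k_2=M/100$. Then $M/4-C\le r\le M/4+M/50+C$, and the remaining eigenvalues sum to $O(1/M)$. ∎
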